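\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On slowly mixing networks, the Koshal--Nedi\'c--Shanbhag algorithm converges far beyond its preconditioned Forward-Backward range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
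We determine how far the preconditioned forward-backward interpretation of the Koshal--Nedi\'c--Shanbhag algorithm can be taken. We consider $\eta$-strongly monotone aggregative games with $\ell$-Lipschitz data and local constraints, and a symmetric stochastic weight matrix with spectral gap $1/\tau$ and no eigenvalue below $-1/2$, where $\ell/\eta\geq10$ and $\tau\geq10$. On every such network, forward-backward representations exist for all games up to a step size asymptotic to $2\eta/(\ell\tau)^2$, as $\tau,\ell/\eta\to\infty$. For each larger step, we construct a game whose iteration is Fej\'er monotone in no norm, even locally. Nevertheless, the algorithm converges linearly in all games up to the step $\eta/(55\ell^2\tau)$. We also locate the true convergence threshold of every such network, within a factor $O(\sqrt{\log(\ell/\eta)})$. Besides the spectral gap, it involves the $\infty\to2$ norm of the Laplacian pseudoinverse.
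\end{abstract}

\section{Introduction}

In an aggregative game, each agent reacts to the average strategy of the population. Without a coordinator, this average must be estimated over a communication network. The basic method, due to Koshal, Nedi\'c and Shanbhag (KNS) \cite{kns}, alternates one projected-gradient step with one step of average tracking.

Operator theory offers a systematic way to analyze such methods. Building on Yi and Pavel \cite{yp}, Belgioioso and Grammatico \cite{bg} write two projected-gradient algorithms as preconditioned forward-backward (pFB) iterations. For the first one, which has a coordinator, they deduce convergence for primal steps below $2\eta/\ell_{\rm F}^2$, where $\eta$ and $\ell_{\rm F}$ are the strong monotonicity and Lipschitz constants of the pseudo-gradient. The second one is the KNS algorithm \cite[Prop.~2]{bg}. Its preconditioning matrix is symmetric but not positive definite (Remark~\ref{rem:source}), so no step-size range follows. This leaves open how much a better splitting and preconditioner could certify.

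Later constant-step analyses modify the algorithm. Gadjov and Pavel \cite{gp} add a Laplacian term to the strategy update and obtain a pFB method with a restricted cocoercive forward operator. Zhu, Zhang and You \cite{zzy} and Carnevale et al.\ \cite{trades} add a relaxation step and prove linear convergence. For condition number $\kappa$ and a small spectral gap $1/\tau$, the time constant guaranteed by \cite[Prop.~2]{zzy} is of order $\kappa^3\tau$ at best. That result covers the unrelaxed algorithm only on very well connected networks. Refined network dependence has been obtained for gradient tracking in optimization \cite{kls,tcx}, which is a different iteration. We know of no earlier lower bound on what the pFB approach can prove for the KNS algorithm.

In this paper, we prove such a bound and compare it with the actual behavior of the algorithm. We assume strong monotonicity, $\ell$-Lipschitz data, no coupling constraints, symmetric stochastic weights with eigenvalues at least $-1/2$, and $\kappa=\ell/\eta\geq10$, $\tau\geq10$.

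The main contribution is Theorem~\ref{th:fb}: on every such network, the range of steps in which all games admit a pFB representation ends at $2\eta/(\ell\tau)^2$, up to a factor $1+O(1/\tau+1/\kappa^2)$. For each larger step, a single game rules out all splittings and preconditioners at once, including those tailored to that game. Its constraint sets hide the successive steps of an expanding spiral at different length scales. A norm is homogeneous, so it must account for all these steps together.

The algorithm itself tolerates much longer steps. Theorem~\ref{th:conv} gives linear convergence, without relaxation, for steps of order $\eta/(\ell^2\tau)$ or more, and hence a time constant $O(\kappa^2\tau)$. Theorem~\ref{th:div} matches its step-size bound on every network, within $O(\sqrt{\log\kappa})$ in general and within a constant on vertex-transitive networks. For example, on a ring of $N$ agents with the weights of \cite{bg}, the pFB approach stops at steps of order $N^{-4}\eta/\ell^2$, whereas the true threshold has order $N^{-2}\eta/\ell^2$.

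\subsection*{Basic notation}
We write $|\cdot|$ for the Euclidean norm and $\jj$ for the imaginary unit, and we identify $\C$ with $\R^2$. For stacked vectors $x=\col(x_1,\dots,x_N)$, we use the \emph{normalized} inner product $\langle x,y\rangle:=\frac1N\sum_i x_i^\top y_i$ (Hermitian in complex spectral arguments), its norm $\|x\|$, and $\|x\|_\infty:=\max_i|x_i|$. Matrices of size $N\times N$ act on stacked vectors blockwise. The averaging matrix is $\Pi:=\one\one^\top/N$, and $\one_S$ is the indicator vector of a set $S$ of agents.

\subsection*{Operator theoretic definitions}
The projection onto a closed convex set $\Omega$ is $\proj_\Omega$. It is nonexpansive, and $\proj_\Omega(y+u)=y$ whenever $u$ is normal to $\Omega$ at $y$. A set-valued mapping $\mc B$ is monotone if $(u-u')^\top(y-y')\geq0$ for $u\in\mc B(y)$, $u'\in\mc B(y')$. A mapping $F$ is $\eta$-strongly monotone if $F-\eta\,\mathrm{Id}$ is monotone. For $\Phi\succ0$, we set $|y|_\Phi^2:=y^\top\Phi y$.

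\section{Aggregative games on graphs}

\subsection{Mathematical formulation}
Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty closed convex set $\Omega_i\subseteq\R^n$. Its cost is $J_i(x_i,x_{-i})=f_i(x_i,\frac1N\sum_jx_j)$, where $f_i:\R^n\times\R^n\to\R$ is continuously differentiable. Let $\Omega:=\prod_i\Omega_i$ and
\[
F_i:=\nabla_1f_i+\tfrac1N\nabla_2f_i,\qquad
F_\sigma(x,\sigma):=\col\big(F_i(x_i,\sigma_i)\big),\qquad
F(x):=F_\sigma(x,\Pi x).
\]
Thus, $F$ is the pseudo-gradient of the game.

\begin{standing}[Games]\label{as:game}
The mapping $F$ is $\eta$-strongly monotone on $\R^{nN}$, and $|F_i(y,w)-F_i(y',w')|\leq\ell(|y-y'|+|w-w'|)$ for all $i,y,y',w,w'$. The constants satisfy $\eta>0$ and $\kappa:=\ell/\eta\geq10$.
\end{standing}

We fix $\eta$ and $\ell$. A \emph{game} is any instance satisfying Assumption~\ref{as:game}, in any dimension $n$. Each $J_i(\cdot,x_{-i})$ is then convex, and there is a unique Nash equilibrium $x^*$. It is the solution in $\Omega$ of $\langle F(x^*),x-x^*\rangle\geq0$ for all $x\in\Omega$ \cite[Th.~2.3.3]{fp}.

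\begin{standing}[Network]\label{as:net}
The matrix $W\in\R^{N\times N}$ is symmetric and entrywise nonnegative, with $W\one=\one$ and eigenvalues $1>\lambda_2\geq\dots\geq\lambda_N\geq-\frac12$. Moreover, $\tau:=1/(1-\lambda_2)\geq10$.
\end{standing}

Apart from the slow-mixing condition $\tau\geq10$, this holds for lazy Metropolis weights on any connected graph, and for the weights of \cite{bg} on rings and connected cubic graphs. Let $G$ be the pseudoinverse of $I-W$, whose largest eigenvalue is $\tau$, and define
\[
\chi:=\max\{\|Gu\| : u\in\R^N,\ \|u\|_\infty\leq1\},\qquad \Lambda:=\kappa\chi+\tau .
\]
Then $\frac12\leq\chi\leq\tau$. For the lower bound, take a sign vector $u$ that is as balanced as possible and use $\|Gu\|\geq\frac23\|u-\Pi u\|$.

\subsection{The Koshal--Nedi\'c--Shanbhag algorithm}
We write \cite[Alg.~2]{bg} in the variables of \cite[Prop.~2]{bg}.

\medskip\hrule\smallskip
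\noindent\textit{Algorithm 1}: KNS algorithm with step $\alpha>0$, started from $x^0\in\Omega$, $\sigma^0=Wx^0$
\smallskip\hrule
\begin{align*}
x^{k+1}&=\proj_\Omega\big[x^k-\alpha F_\sigma(x^k,\sigma^k)\big]\\
\sigma^{k+1}&=W(\sigma^k+x^{k+1}-x^k)
\end{align*}
\hrule\medskip

One iteration is a mapping $T:\omega=(x,\sigma)\mapsto(x^+,\sigma^+)$ of the set
\[
\mc Z:=\{(x,\sigma): x\in\Omega,\ \Pi\sigma=\Pi x\}
\]
into itself, with fixed point $\omega^*=(x^*,\Pi x^*)$. Throughout, we abbreviate $a:=\alpha\eta$ and $\beta:=\alpha\ell=\kappa a$.

\section{Forward-Backward representations and the Fej\'er inequality}

The next definition retains the properties on which a pFB convergence proof rests. As in \cite{gp}, cocoercivity is required only relative to the equilibrium.

\begin{definition}[pFB representation]\label{def:pfb}
A pFB representation of $T$ consists of a matrix $\Phi=\Phi^\top\succ0$, a monotone mapping $\mc B$ and a single-valued mapping $\mc A$ such that, for all $\omega\in\mc Z$,
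\begin{gather*}
-\mc A(\omega)\in\mc B(T\omega)+\Phi(T\omega-\omega),\\
(\mc A(\omega)-\mc A(\omega^*))^\top(\omega-\omega^*)\geq\tfrac12|\mc A(\omega)-\mc A(\omega^*)|^2_{\Phi^{-1}}.
\end{gather*}
All three objects may depend on the game, the network and the step size.
\end{definition}

We say that $T$ is \emph{Fej\'er monotone} on a set of states, in a norm $\|\cdot\|_\circ$ of $\R^{2nN}$, if these states satisfy
\begin{equation}\label{eq:fejer}
\|T\omega-\omega^*\|_\circ\leq\|\omega-\omega^*\|_\circ .
\end{equation}

\begin{lemma}\label{lem:fejer}
The mapping $T$ has a pFB representation with matrix $\Phi$ if and only if it is Fej\'er monotone on $\mc Z$ in the norm $|\cdot|_\Phi$.
\end{lemma}
\begin{proof}
Let $u=\mc A(\omega)-\mc A(\omega^*)$ and $\delta=T\omega-\omega$. Monotonicity of $\mc B$ gives $(u+\Phi\delta)^\top(T\omega-\omega^*)\leq0$. Hence
\[
|T\omega-\omega^*|_\Phi^2-|\omega-\omega^*|_\Phi^2
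\leq-2u^\top(\omega-\omega^*)-2u^\top\delta-|\delta|_\Phi^2
\leq-|\delta+\Phi^{-1}u|_\Phi^2 .
\]
For the converse, take $\mc B=0$ and $\mc A=\Phi(\mathrm{Id}-T)$, and expand the square in \eqref{eq:fejer}.
\end{proof}

\begin{remark}\label{rem:source}
The matrix $\Phi$ of \cite[Prop.~2]{bg} has the diagonal block $(I+E)\otimes I_n$, where $E$ is the adjacency matrix. If $i$ and $j$ are adjacent, the quadratic form of $I+E$ vanishes at $\one_{\{i\}}-\one_{\{j\}}$. So that identity is not a representation in the sense of Definition~\ref{def:pfb}. The convergence theorem of \cite{bg} concerns the coordinated algorithm and is unaffected.
\end{remark}

\section{The limit of the preconditioned Forward-Backward splitting}

\subsection{The Forward-Backward range is quadratic in the spectral gap}

\begin{theorem}[pFB threshold]\label{th:fb}
Under Assumptions \ref{as:game}--\ref{as:net}, the following statements hold.
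\begin{enumerate}
\item[(i)] If $\alpha\leq\dfrac{2\eta}{\ell^2(\tau+1)^2}$, then for every game, $T$ is Fej\'er monotone on $\mc Z$ in the norm
\[
\Big(\|x\|^2+\frac{\tau}{\tau^2-1}\|\sigma-\Pi x\|^2\Big)^{1/2}.
\]
Hence $T$ has a pFB representation.
\item[(ii)] If $\alpha>\dfrac{2\eta}{\ell^2\tau^2}\Big(1-\dfrac2\tau-\dfrac{10}{\kappa^2}\Big)^{-1}$, then there is a game with $n=3$, identical quadratic costs and compact sets $\Omega_i$ such that, for every norm, \eqref{eq:fejer} fails at states of $\mc Z$ arbitrarily close to $\omega^*$. For this game, $T$ has no pFB representation.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:conv} for (i) and Section~\ref{sec:ex} for (ii).
\end{proof}

\begin{remark}
Since the norm in (ii) is arbitrary, no invertible linear change of the state variables helps. The statement concerns the operator $T$ on $\mc Z$. It does not assert that the offending states are visited from the initialization $\sigma^0=Wx^0$.
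\end{remark}

\subsection{The algorithm converges for much longer steps}

\begin{theorem}[Global linear convergence]\label{th:conv}
Under Assumptions \ref{as:game}--\ref{as:net}, let $\alpha\leq1/(50\,\ell\Lambda)$. Then, for every game and every $\omega^0\in\mc Z$, the iterates satisfy $|\omega^k-\omega^*|^2=O\big((1-\alpha\eta)^k\big)$ as $k\to\infty$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

For $F_i(y,w)=\eta y$ and $\Omega_i=\R^n$, we have $x^k=(1-\alpha\eta)^kx^0$. In the range of Theorem~\ref{th:conv}, the worst-case time constant thus has order $1/(\alpha\eta)$, so a loss in step size is an equal loss in speed.

\begin{corollary}\label{cor:gap}
Under Assumptions \ref{as:game}--\ref{as:net}, let $\tau\geq165$ and
\[
\frac{3\eta}{\ell^2\tau^2}\leq\alpha\leq\frac{\eta}{55\,\ell^2\tau}.
\]
Then Algorithm 1 converges linearly in every game, but in some game it has no pFB representation.
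\end{corollary}
\begin{proof}
Use $1-2/\tau-10/\kappa^2\geq0.7$ in Theorem~\ref{th:fb} and $\Lambda\leq1.1\kappa\tau$ in Theorem~\ref{th:conv}.
\end{proof}

Next, we show that $\Lambda$ nearly determines the convergence threshold of each network.

\begin{theorem}[Divergence]\label{th:div}
There is a universal constant $K_0$ with the following property. Under Assumptions \ref{as:game}--\ref{as:net}, if
\[
\alpha\geq\frac{K_0}{\ell\Lambda}\sqrt{\log\big(4\min\{\kappa,\tau/\chi\}\big)},
\]
then there is a game with $n\leq4$, quadratic costs and linear subspaces $\Omega_i$, in which Algorithm 1 generates an unbounded sequence from some $x^0$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:ex}.
\end{proof}

If compact sets are required, intersect these subspaces with the unit ball. The iteration is unchanged near the equilibrium, which is therefore Lyapunov unstable.

\begin{remark}[Vertex-transitive networks]
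Suppose that $W$ is invariant under a transitive group of permutations. Let $u_i$ collect the $i$-th entries of an orthonormal basis of the $\lambda_2$-eigenspace. The spectral projector has constant diagonal, so $\|u\|=\|u\|_\infty$. Since $Gu=\tau u$, Lemma~\ref{lem:gro} below gives $\chi\geq\frac23\tau$. Theorems \ref{th:conv} and \ref{th:div} then match up to a constant, at $\eta/(\ell^2\tau)$. The pFB approach loses a factor of order exactly $\tau$, which on a ring is of order $N^2$.
\end{remark}

\begin{remark}[A loss of order $\tau^2$]
Let $N\geq\tau^2$. Give weight $1/(\tau N)$ to each edge of the complete graph that meets agent 1, and weight $1/N$ to all other edges. Then $I-W$ has the eigenvalue $1/\tau$ with eigenvector $\one_{\{1\}}-\one/N$, and its other nonzero eigenvalues lie in $[\frac12,1]$. Hence $\chi\leq2+2\tau/\sqrt N\leq4$. If $\kappa\geq\tau$, Theorem~\ref{th:conv} allows the step $\eta/(250\ell^2)$, whose order is that of the coordinated algorithm. The pFB range still ends near $2\eta/(\ell\tau)^2$.
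\end{remark}

\section{Convergence Analysis}\label{sec:conv}

For $(x,\sigma)\in\mc Z$, let $d:=x^+-x$ and $e:=\sigma-\Pi x$. Then $\Pi e=0$ and
\begin{equation}\label{eq:track}
e^+=(W-\Pi)(e+d).
\end{equation}
We set $X:=\|x-x^*\|$, $X_+:=\|x^+-x^*\|$ and $Y:=2\|d\|+\|e\|$. We start from a standard estimate.

\begin{lemma}\label{lem:energy}
It holds that $X_+^2\leq X^2-\|d\|^2-2aX_+^2+2\beta YX_+$.
\end{lemma}
\begin{proof}
The projection gives $\langle d+\alpha F_\sigma(x,\sigma),x^+-x^*\rangle\leq0$. Combine this with
\[
2\langle d,x^+-x^*\rangle=X_+^2-X^2+\|d\|^2,\qquad
\langle F(x^+),x^+-x^*\rangle\geq\eta X_+^2,
\]
and $\|F_\sigma(x,\sigma)-F(x^+)\|\leq\ell(\|d\|+\|e-\Pi d\|)\leq\ell Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fb}(i)]
Let $m=\tau-1$. By \eqref{eq:track}, $\|e^+\|\leq\lambda_2\|e\|+(1-\lambda_2)m\|d\|$. Convexity of the square gives
\[
\|e\|^2-m^2\|d\|^2\leq\tau(\|e\|^2-\|e^+\|^2).
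\]
By Cauchy--Schwarz, $Y^2\leq(\tau+1)(2\|d\|^2+\|e\|^2/m)$. Since $\beta^2(\tau+1)^2\leq2a$,
\[
2\beta YX_+-\|d\|^2\leq\beta^2(\tau+1)^2X_+^2+\frac{Y^2}{(\tau+1)^2}-\|d\|^2
\leq2aX_+^2+\frac{\|e\|^2-m^2\|d\|^2}{\tau^2-1}.
\]
Insert both displays in Lemma~\ref{lem:energy} and apply Lemma~\ref{lem:fejer}.
\end{proof}

To go further, we bound the motion of each agent separately, through its own cost function. The next lemma is an agent-wise form of the weighted off-by-one (Zames--Falb) inequality of \cite{lrp}.

\begin{lemma}\label{lem:agent}
Let $a<1$, $q:=1-a$ and $g_i(y):=J_i(y,x^*_{-i})-J_i(x_i^*,x^*_{-i})$. Then $g_i\geq0$ on $\Omega_i$, and
\[
(1-2\beta)|d_i|^2\leq2\alpha\big(qg_i(x_i)-g_i(x_i^+)\big)+\beta^2(X+|e_i|)^2+a^2|x_i-x_i^*|^2 .
\]
\end{lemma}
\begin{proof}
Nonnegativity is the equilibrium property. The function $g_i$ is convex, and its gradient $\nabla g_i(y)=F_i\big(y,\frac1N(y+\sum_{j\neq i}x_j^*)\big)$ is $2\ell$-Lipschitz. Moreover,
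\[
|F_i(x_i,\sigma_i)-\nabla g_i(x_i)|\leq\ell\,\Big|e_i+\frac1N\sum_{j\neq i}(x_j-x_j^*)\Big|\leq\ell(X+|e_i|).
\]
Let $y=qx_i+ax_i^*\in\Omega_i$ and $u=x_i^+-y=d_i+a(x_i-x_i^*)$. Smoothness and convexity give
\[
g_i(x_i^+)\leq g_i(y)+\nabla g_i(x_i)^\top u+\ell|d_i|^2,\qquad g_i(y)\leq qg_i(x_i).
\]
The projection gives $(d_i+\alpha F_i(x_i,\sigma_i))^\top u\leq0$. Therefore
\[
2\alpha\big(g_i(x_i^+)-qg_i(x_i)\big)\leq-2d_i^\top u+2\beta(X+|e_i|)|u|+2\beta|d_i|^2 .
\]
Substitute $-2d_i^\top u=a^2|x_i-x_i^*|^2-|d_i|^2-|u|^2$ and maximize over $|u|$.
\end{proof}

We also need the little Grothendieck inequality \cite{pisier}, whose short proof we recall.

\begin{lemma}\label{lem:gro}
If $u_1,\dots,u_N$ lie in a Euclidean space of any finite dimension, then $\|Gu\|\leq\frac32\chi\|u\|_\infty$.
\end{lemma}
\begin{proof}
By duality and symmetry of $G$, $\frac1N\sum_i|(Gy)_i|\leq\chi\|y\|$ for $y\in\R^N$. Let $w=Gu$ and take $y_i=\gamma^\top w_i$, with $\gamma$ a standard Gaussian vector. Taking expectations gives $\frac1N\sum_i|(Gw)_i|\leq\sqrt{\pi/2}\,\chi\|w\|$. Thus $\|w\|^2=\langle u,Gw\rangle\leq\frac32\chi\|u\|_\infty\|w\|$.
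\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
The hypothesis reads $\beta\Lambda\leq\frac1{50}$. It implies $\beta\leq\frac1{50\tau}$ and $a\leq\frac1{500\tau}$. Fix a horizon $K$. For a sequence $y=(y^k)$, define the Euclidean norm
\[
[y]^2:=\sum_{k=0}^Kq^{-k}|y^k|^2,
\]
with $\|\cdot\|$ in place of $|\cdot|$ for stacked vectors. In this proof, $M$ denotes constants that do not depend on $K$ and may change from line to line.

\emph{Step 1: strategies.} Lemma~\ref{lem:energy} and $2\beta YX_+\leq\frac a2X_+^2+2a\kappa^2Y^2$ give $(1+\frac32a)X_+^2\leq X^2+2a\kappa^2Y^2$. Multiply by $q^{-k}$ and sum over $k<K$. Since $(1+\frac32a)q-1\geq\frac29a$, we get
\begin{equation}\label{eq:X}
[X]\leq M+3\kappa[Y].
\end{equation}

\emph{Step 2: increments.} Multiply the inequality of Lemma~\ref{lem:agent} by $q^{-k}$ and sum over $k\leq K$. The cost terms telescope, and $g_i\geq0$. Hence
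\begin{equation}\label{eq:di}
[d_i]\leq\big(M+2\beta[X]\big)+\big(2\beta[e_i]+2a[x_i-x_i^*]\big).
\end{equation}
Split the sequence $d_i$ into two scalar multiples of itself, bounded by the first and the second bracket, respectively. The first bound is uniform in $i$, so Lemma~\ref{lem:gro} applies to the first part. For the second part, use $\|G\|=\tau$. This yields
\begin{equation}\label{eq:Gd}
[Gd]\leq M+3\beta\chi[X]+2\tau\big(\beta[e]+a[X]\big).
\end{equation}

\emph{Step 3: tracking error.} Let $\hat e,\hat d$ be the components of $e,d$ along an eigenvector of $W$ with eigenvalue $\lambda\neq1$. By \eqref{eq:track}, $[\hat e]\leq M+|\lambda|q^{-1/2}([\hat e]+[\hat d])$. Since $\sqrt q\geq1-a$ and $-\frac12\leq\lambda\leq1-\frac1\tau$, we have
\[
0\leq\frac{|\lambda|}{\sqrt q-|\lambda|}\leq\frac2{1-\lambda}.
\]
Summing over the components gives $[e]\leq M+2[Gd]$. With \eqref{eq:Gd} and $4\beta\tau\leq0.08$, we obtain $[e]\leq M+7a\Lambda[X]$.

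\emph{Step 4: closing the loop.} By \eqref{eq:di} and $\beta+a\leq2a\Lambda$, we have $[d]\leq M+4a\Lambda[X]+2\beta[e]$. Thus $[Y]\leq M+16a\Lambda[X]$, and \eqref{eq:X} becomes $[X]\leq M+48\beta\Lambda[X]$. Since $48\beta\Lambda<1$, both $[X]$ and $[e]$ are bounded uniformly in $K$. This proves the claim.
\end{proof}

\section{Construction of the examples}\label{sec:ex}

Most of the examples use the common cost $f_i(y,w)=\frac\eta2|y|^2+y^\top Cw+c^\top y$, where $C$ is skew symmetric with norm at most $\ell$. Then
\begin{equation}\label{eq:skew}
F_i(y,w)=\eta y+C(w-y/N)+c .
\end{equation}
Assumption~\ref{as:game} holds, because $(\Pi-I/N)\otimes C$ is skew symmetric and $\eta+\ell/N\leq\ell$.

\subsection{A game that is Fej\'er monotone in no norm}

\begin{proof}[Proof of Theorem~\ref{th:fb}(ii)]
Write the points of $\R^3$ as $(\xi,s)\in\C\times\R$. In \eqref{eq:skew}, take $C(\xi,s)=(\jj\ell\xi,0)$ and $c=(0,1/\alpha)$. Let $\lambda=\lambda_2$ and $g=1/\tau$, and let $v\in\R^N\setminus\{0\}$ satisfy $Wv=\lambda v$.

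\emph{Step 1: an expanding spiral.} Define
\[
h(z):=\frac{\lambda(z-1)}{z-\lambda},\qquad
\nu(z):=1-a-\jj\beta\Big(h(z)-\frac1N\Big)-z .
\]
Let $\theta=2g/\kappa$ and $u=1-\cos\theta\leq2g^2/\kappa^2$. At $z=\mathrm e^{\jj\theta}$,
\[
\re(\bar z\nu(z))=-u-a\cos\theta+\frac{\beta\sin\theta}{N}+\beta\,\frac{\lambda(g-2u)\sin\theta}{g^2+2\lambda u}.
\]
The last fraction is at least
\[
\frac2\kappa(1-g)\Big(1-\frac{\theta^2}6\Big)\Big(1-\frac{4g}{\kappa^2}\Big)\Big(1-\frac4{\kappa^2}\Big)
\geq\frac2\kappa\Big(1-g-\frac5{\kappa^2}\Big).
\]
Hence $\re(\bar z\nu(z))\geq a(1-2g-10/\kappa^2)-2g^2/\kappa^2$, which is positive by hypothesis. By continuity, we can fix $z=r\mathrm e^{\jj\theta}$ with $r>1$ such that, writing $\nu=\nu(z)$ and $h=h(z)$,
\[
\delta:=\tfrac12\re(\bar z\nu)>0 .
\]

\emph{Step 2: one step of the spiral at each scale.} Let $\epsilon=\delta/|z\nu|\leq\frac12$ and $\zeta_k=\epsilon^k\mathrm e^{\jj k\theta}$ for $k\geq0$. Define
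\[
\psi_i(\xi):=\sup_{m\geq0}\Big\{v_i\re\big(\overline{\zeta_m\nu}\,\xi\big)-\delta v_i^2|\zeta_m|^2\Big\},\qquad
\Omega_i:=\{(\xi,s):|\xi|\leq1,\ \psi_i(\xi)\leq s\leq1\}.
\]
The function $\psi_i$ is convex. Letting $m\to\infty$, and completing the square, we find
\begin{equation}\label{eq:psi}
0\leq\psi_i(\xi)\leq|\nu\xi|^2/(4\delta).
\end{equation}
Thus $\Omega_i$ is compact and convex, and it contains $0$. Since $s\geq0$ on $\Omega_i$ and $F_i(0,0)=c$, we have $\omega^*=0$.

At $\xi=v_i\zeta_kz$, the term $m=k$ of the supremum equals $\delta v_i^2|\zeta_k|^2$. Any term with $m\neq k$ is at most
\[
\delta v_i^2\big(|\zeta_m||\zeta_k|/\epsilon-|\zeta_m|^2\big)\leq\delta v_i^2|\zeta_k|^2,
\]
because $|\zeta_m||\zeta_k|/\epsilon\leq\max\{|\zeta_m|,|\zeta_k|\}^2$. So $v_i\zeta_k\nu$ is a subgradient of $\psi_i$ at this point. For large $k$, it follows that
\begin{equation}\label{eq:normal}
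(v_i\zeta_k\nu,-1)\ \text{ is normal to $\Omega_i$ at }\ y_{i,k}:=\big(v_i\zeta_kz,\ \psi_i(v_i\zeta_kz)\big).
\end{equation}

\emph{Step 3: test states.} For large $k$, define $\omega_k=(x,\sigma)$ by
\[
x_i=(v_i\zeta_k,\ s_i),\qquad s_i=\psi_i(v_i\zeta_k),\qquad
\sigma_i=\Big(hv_i\zeta_k,\ \frac1N\sum_js_j\Big).
\]
Since $\Pi v=0$, we have $\omega_k\in\mc Z$. By \eqref{eq:psi} and the definition of $\nu$,
\[
x_i-\alpha F_i(x_i,\sigma_i)=\big(v_i\zeta_k(z+\nu),\ (1-a)s_i-1\big)
=y_{i,k}+(v_i\zeta_k\nu,-1)+O(\epsilon^{2k}).
\]
By \eqref{eq:normal} and nonexpansiveness of the projection, $x_i^+=(v_i\zeta_kz,0)+O(\epsilon^{2k})$. Since $\lambda(h+z-1)=hz$, also $\sigma_i^+=(hv_i\zeta_kz,0)+O(\epsilon^{2k})$.

Let $L$ be the injective real-linear map that sends $\zeta\in\C$ to the state with $x_i=(v_i\zeta,0)$ and $\sigma_i=(hv_i\zeta,0)$. We have shown that
\[
\omega_k=\epsilon^kL(\mathrm e^{\jj k\theta})+O(\epsilon^{2k}),\qquad
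T\omega_k=r\,\epsilon^kL(\mathrm e^{\jj(k+1)\theta})+O(\epsilon^{2k}).
\]

\emph{Step 4: no norm works.} Given a norm, let $\rho_k=\|L(\mathrm e^{\jj k\theta})\|_\circ$. These numbers lie between two positive constants. If \eqref{eq:fejer} held at $\omega_k$ for all large $k$, division by $\epsilon^k$ would give $r\rho_{k+1}\leq\rho_k+O(\epsilon^k)$. Then $r\limsup\rho_k\leq\limsup\rho_k$, which contradicts $r>1$. Since $\omega_k\to\omega^*$, this proves the first claim. The second follows from Lemma~\ref{lem:fejer}.
\end{proof}

\subsection{Games in which the algorithm diverges}

We first reduce $\chi$ to a quantity defined by cuts. With $p_S:=|S|/N$, let
\[
\chi_0:=\max_{0<p_S\leq1/2}\ \langle\one_S,G\one_S\rangle/\sqrt{p_S}.
\]
The proof below uses Nash's differential-inequality argument, see \cite{dsc}.

\begin{lemma}\label{lem:cut}
It holds that $\chi\leq64\,\chi_0\sqrt{\log(4\tau/\chi)}$.
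\end{lemma}
\begin{proof}
Since $G\one=0$, the bound $\langle\one_S,G\one_S\rangle\leq\chi_0\sqrt{p_S}$ extends to all sets $S$ by complementation. Write $y\in\R^N$ as $\int_0^{\|y\|_\infty}(\one_{\{y>s\}}-\one_{\{y<-s\}})\,ds$. Both level sets have $p_S\leq\|y\|^2/s^2$. The triangle inequality for the seminorm induced by $G$ gives
\begin{equation}\label{eq:nash}
\langle y,Gy\rangle\leq\Big(2\sqrt{\chi_0}\int_0^{\|y\|_\infty}\sqrt{\|y\|/s}\,ds\Big)^2=16\chi_0\|y\|\,\|y\|_\infty .
\end{equation}
Let $u$ attain $\chi$. Set $u_t=\mathrm e^{-t(I-W)}u-\Pi u$ and $\varphi(t)=\langle u_t,Gu_t\rangle$. The spectral decomposition of $W$ gives
\[
\varphi'=-2\|u_t\|^2,\qquad \varphi\leq\chi,\qquad \int_0^\infty\varphi=\frac{\chi^2}2,\qquad \int_\tau^\infty\varphi\leq\frac\tau2\varphi(\tau).
\]
The matrix exponential is stochastic, so $\|u_t\|_\infty\leq2$. By \eqref{eq:nash}, $(1/\varphi)'\geq1/(512\chi_0^2)$, hence $\varphi(t)\leq512\chi_0^2/t$. Splitting the integral at $\chi/4$ and $\tau$ yields $\chi^2/2\leq\chi^2/4+512\chi_0^2(\log(4\tau/\chi)+\frac12)$, which implies the claim.
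\end{proof}

In the remaining examples, the $\Omega_i$ are subspaces and the iteration is linear over $\R$ or $\C$. Suppose that a trajectory is bounded. Its transforms $\hat x(z)=\sum_kx^kz^{-k}$ and $\hat\sigma(z)$ then converge for $|z|>1$. Since $\sigma^0=Wx^0$, they satisfy
\[
\hat\sigma=H(z)\hat x,\qquad H(z):=(z-1)(zI-W)^{-1}W,
\]
and $\Delta(z)\hat x=zx^0$, where
\[
\Delta(z)x:=(z-1)x+\alpha\proj_\Omega F_\sigma(x,H(z)x),\qquad x\in\Omega .
\]
It therefore suffices to make $\Delta(z)$ singular for some $|z|>1$: every $x^0$ outside its range gives an unbounded trajectory. We call a step size \emph{divergent} if a game as in Theorem~\ref{th:div} exists for it.

\begin{lemma}\label{lem:easy}
The step is divergent if $\beta>8/\kappa$ or $\beta\geq45/\tau$.
\end{lemma}
\begin{proof}
For the first case, take \eqref{eq:skew} with $\Omega_i=\C$, $C=\jj\ell$ and $c=0$. Equal strategies remain equal, and each step multiplies them by $1-a-\jj\beta(1-1/N)$. The squared modulus of this number is at least $1-2a+\beta^2/4>1$.

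For the second case, choose a $\lambda_2$-eigenvector $v$ such that $S=\{i:v_i>0\}$ has $p_S\leq\frac12$. Its positive part $u$ satisfies $\langle u,Wu\rangle\geq\langle u,Wv\rangle=\lambda_2\|u\|^2$. Let $n=1$ and
\[
\begin{aligned}
&\Omega_i=\R, && F_i(y,w)=(\eta+\ell/2)y-\ell w &&(i\in S),\\
&\Omega_i=\{0\}, && F_i(y,w)=\eta y+\ell w &&(i\notin S).
\end{aligned}
\]
Any scalar mapping $F_i=c_1y+c_2w$ arises from the cost $f_i=\frac12(c_1-c_2/N)y^2+c_2yw$. The Lipschitz bound is clear. Strong monotonicity follows from Cauchy--Schwarz and $p_S\leq\frac12$:
\[
\langle x,F(x)\rangle-\eta\|x\|^2=\frac{\ell}{2N}\sum_{i\in S}x_i^2-\ell\langle\one_S,x\rangle^2+\ell\langle\one_{S^c},x\rangle^2\geq0 .
\]
For real $z>1$, the matrix $\Delta(z)=(z-1+a+\beta/2)I-\beta H(z)_{SS}$ is symmetric, and it is positive definite for large $z$. The function $\lambda\mapsto(z-1)\lambda/(z-\lambda)$ is convex and increasing on $[-1,1]$. At $z=1+9/\tau$, Jensen's inequality thus gives $\langle u,H(z)u\rangle\geq0.9\lambda_2\|u\|^2\geq0.81\|u\|^2$. Since $a\leq0.1\beta$,
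\[
\langle u,\Delta(z)u\rangle\leq(9/\tau-0.21\beta)\|u\|^2<0 .
\]
By continuity, $\Delta$ is singular at some larger $z$.
\end{proof}

\begin{lemma}\label{lem:hard}
There is a universal constant $K_1$ such that the step is divergent if $\beta\geq K_1/(\kappa\chi_0)$.
\end{lemma}
\begin{proof}
Let $\varepsilon\in(0,\frac12)$ be a small universal constant, and let $K_1=45^2/(0.4\,\varepsilon^3)$. All constants in $O(\cdot)$ below are universal and independent of $\varepsilon$. By Lemma~\ref{lem:easy}, we may assume that $\beta<45/\tau$ and $\chi_0\geq1/\varepsilon$. Let $S$ attain $\chi_0$, and set
\[
p=p_S,\qquad \tau_S=\chi_0/\sqrt p\in[1/\varepsilon,\tau],\qquad b=\varepsilon\beta/45\leq\varepsilon/\tau .
\]

\emph{Step 1: the game.} Take \eqref{eq:skew} on $\C^2$, with $c=0$ and $C(y_1,y_2)=\jj\frac{\varepsilon\ell}{45}(y_2-y_1,\,y_1)$. Let $\Omega_i=\C\times\{0\}$ for $i\in S$, and $\Omega_i=\{0\}\times\C$ otherwise. We identify $\Omega$ with $\C^N$. Let $P$ and $Q$ be the coordinate projections onto $S$ and $S^c$, and let $\mc K[A]:=-PAP+PAQ+QAP$. With $\zeta=z-1$,
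\[
\Delta=(\zeta+a)I+\jj b\big(B+\zeta\,\mc K[R]\big),\qquad
B:=\mc K[\Pi-I/N],\qquad R:=(zI-W)^{-1}(W-\Pi).
\]

\emph{Step 2: the spectrum of $B$.} Let $u_1=\one_S/\sqrt p$, $u_2=\one_{S^c}/\sqrt{1-p}$ and $r=\sqrt{p(1-p)}\in[p,\frac12]$. On the span of the orthonormal vectors $u_1,u_2$, the symmetric matrix $B$ acts as
\[
\begin{bmatrix}-(p-1/N)&r\\ r&0\end{bmatrix}.
\]
This block has one negative eigenvalue and one eigenvalue $\mu\in[0.6r,r]$. The unit eigenvector for $\mu$ is $\phi=\phi_1u_1+\phi_2u_2$, with $(\phi_1,\phi_2)$ a positive multiple of $(\mu,r)$, so $\phi_1^2\geq\frac14$. On the orthogonal complement of the span, $B$ can only have the eigenvalues $0$ and, if $|S|\geq2$, $1/N\leq r/2$. Hence all eigenvalues of $B$ on $\phi^\perp$ are at most $\frac56\mu$. Since $\mu\tau_S\geq0.4\chi_0$, the choice of $K_1$ ensures that
\begin{equation}\label{eq:small}
a\leq\varepsilon b^2\mu\tau_S\leq\varepsilon^2b\mu .
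\end{equation}

\emph{Step 3: the tracking term.} Let $\zeta$ range over the disc $\mc D=\{|\zeta+\jj b\mu|\leq b\mu/20\}$, on which $|\zeta|\tau\leq\varepsilon$. The matrix $R$ vanishes on $\one$. On an eigenvector of $W$ with eigenvalue $\lambda\neq1$, its eigenvalue satisfies
\[
\Big|\frac{\lambda}{\zeta+1-\lambda}\Big|\leq\frac2{1-\lambda},\qquad
\Big|\frac{\lambda}{\zeta+1-\lambda}-\frac1{1-\lambda}\Big|\leq2+\frac{2\varepsilon}{1-\lambda}.
\]
Since $G\one=0$, we have $\langle u_1,Gu_1\rangle=\tau_S$, $\langle u_2,Gu_2\rangle\leq\tau_S$ and $\langle u_1,Gu_2\rangle\in[-\tau_S,0]$. For $i,j\in\{1,2\}$, it follows that
\[
\|R\|\leq2\tau,\qquad \|Ru_i\|=\|R^*u_i\|\leq2\sqrt{\tau\tau_S},\qquad
|\langle u_i,(R-G)u_j\rangle|\leq2+2\varepsilon\tau_S\leq4\varepsilon\tau_S .
\]
In particular, $\langle\phi,\mc K[R]\phi\rangle=-m+O(\varepsilon\tau_S)$, where
\[
m:=\phi_1^2\tau_S-2\phi_1\phi_2\langle u_1,Gu_2\rangle\in[\tau_S/4,\,2\tau_S].
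\]

\emph{Step 4: an unstable root.} Decompose $\Delta$ with respect to $\C\phi\oplus\phi^\perp$. By \eqref{eq:small}, its block on $\phi^\perp$ is
\[
\jj b(B-\mu I)+(\zeta+\jj b\mu)I+O(\varepsilon b\mu).
\]
Since $\frac16-\frac1{20}>\frac1{10}$, for small $\varepsilon$ this block has an inverse of norm at most $10/(b\mu)$. The off-diagonal blocks have norm $O(b^2\mu\sqrt{\tau\tau_S})$. They therefore contribute $O(b^3\mu\tau\tau_S)=O(\varepsilon b^2\mu\tau_S)$ to the scalar Schur complement. This complement is continuous on $\mc D$, and by \eqref{eq:small} it equals
\[
\Gamma(\zeta)=\zeta+\jj b\mu-\jj bm\zeta+O(\varepsilon b^2\mu\tau_S).
\]
Thus $\zeta-\Gamma(\zeta)=-\jj b\mu+O(\varepsilon b\mu)$, and for small $\varepsilon$ this defines a continuous map of $\mc D$ into itself. By Brouwer's theorem, $\Gamma$ has a zero $\zeta=-\jj b\mu+O(\varepsilon b\mu)$. Taking real parts in $\Gamma(\zeta)=0$ gives
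\[
\re\zeta=b^2\mu\big(m+O(\varepsilon\tau_S)\big)>0
\]
for small $\varepsilon$. So $\Delta$ is singular at $z=1+\zeta$, and $|z|>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:div}]
Take $K_0=\max\{90,128K_1\}$. If $\tau\geq\kappa\chi$, then $\Lambda\leq2\tau$, so $\beta\geq45/\tau$ and Lemma~\ref{lem:easy} applies. Otherwise, $\min\{\kappa,\tau/\chi\}=\tau/\chi$ and $\Lambda\leq2\kappa\chi$. Lemma~\ref{lem:cut} then gives $\beta\geq K_1/(\kappa\chi_0)$, and Lemma~\ref{lem:hard} applies.
\end{proof}

\section{Conclusion}
Under Assumptions \ref{as:game}--\ref{as:net}, the KNS algorithm has a preconditioned forward-backward representation in all games only up to a step size asymptotic to $2\eta/(\ell\tau)^2$. It converges for steps that are longer by a factor of order $\tau$ on every network, and of order $\tau^2$ on some networks when $\kappa\geq\tau$. No choice of splitting or norm recovers this factor, whereas an argument based on the agents' own costs does. We have not removed the factor $\sqrt{\log\kappa}$ between Theorems \ref{th:conv} and \ref{th:div} on general networks, and the results do not cover relaxed variants of the algorithm.

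\begin{thebibliography}{99}
\bibitem{kns} J. Koshal, A. Nedi\'c and U. V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Operations Research}, vol.~64, no.~3, pp.~680--704, 2016.
\bibitem{yp} P. Yi and L. Pavel, ``An operator splitting approach for distributed generalized Nash equilibria computation,'' \emph{Automatica}, vol.~102, 2019.
\bibitem{bg} G. Belgioioso and S. Grammatico, ``Projected-gradient algorithms for generalized equilibrium seeking in aggregative games are preconditioned forward-backward methods,'' arXiv:1803.10441, 2018.
\bibitem{gp} D. Gadjov and L. Pavel, ``Single-timescale distributed GNE seeking for aggregative games over networks via forward-backward operator splitting,'' arXiv:1908.00107, 2019.
\bibitem{zzy} R. Zhu, J. Zhang and K. You, ``Networked aggregative games with linear convergence,'' arXiv:2105.05465, 2021.
\bibitem{trades} G. Carnevale, F. Fabiani, F. Fele, K. Margellos and G. Notarstefano, ``Tracking-based distributed equilibrium seeking for aggregative games,'' arXiv:2210.14547, 2022.
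\bibitem{kls} A. Koloskova, T. Lin and S. U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{tcx} Q. Tian, L. Chai and J. Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.
\bibitem{fp} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{lrp} L. Lessard, B. Recht and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM Journal on Optimization}, vol.~26, no.~1, 2016.
\bibitem{pisier} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bulletin of the American Mathematical Society}, vol.~49, no.~2, 2012.
\bibitem{dsc} P. Diaconis and L. Saloff-Coste, ``Nash inequalities for finite Markov chains,'' \emph{Journal of Theoretical Probability}, vol.~9, 1996.
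\end{thebibliography}

\end{document}
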